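\documentclass{siamart171218}

\usepackage{amssymb,amsfonts,amsmath}

\newcounter{assumptioncounter}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}[assumptioncounter]{Assumption}

\DeclareMathOperator{\vspan}{span}

\title{A Short Proof of the Occupation Kernel Inner Product Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rosenfeld, Russo, Kamalapurkar, and Johnson showed that a compact family of trajectories covering an open set induces an inner product on the symbols of densely defined Liouville operators. Their setting is a universal reproducing kernel Hilbert space (RKHS) of real analytic functions whose derivative kernel, $\nabla_1\nabla_2 K$, is also universal. This manuscript gives a short, self-contained proof of that theorem. The identity theorem is applied to the range of the operator rather than to its symbol, so that analyticity of symbols is not needed, and neither quadrature estimates nor feature maps appear. The hypothesis on $\nabla_1\nabla_2 K$ turns out to force the state space to be one dimensional. With one additional lemma, the same proof covers the Gaussian and exponential dot product kernels in every dimension, provided that the trajectories which are not closed loops cover an open set.
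\end{abstract}

\section{Introduction}

Suppose that trajectories of a system $\dot x = f(x)$ on $\mathbb{R}^n$ have been observed and that $f$ is to be recovered from them. The occupation kernel method of \cite{rrkj} represents each trajectory by a function in a reproducing kernel Hilbert space (RKHS), and each candidate vector field by a Liouville operator over that space. Together these define a bilinear form on vector fields, and identification becomes a projection with respect to that form. The theorem underlying this interpretation, \cite[Theorem 6.1]{rrkj}, states that the form is an inner product when the RKHS is universal and consists of real analytic functions, the kernel $\nabla_1\nabla_2K$ is universal, and the trajectories cover an open set.

The proof in \cite{rrkj} has three ingredients. A formula for the adjoint of a Liouville operator is obtained from the norm convergence of quadrature rules \cite[Theorem 4.5, Proposition 5.2]{rrkj}. A feature expansion and a theorem of \cite{caponnetto} then show that a null vector of the form vanishes along the data. Finally, every symbol is shown to be real analytic \cite[Theorem 4.6]{rrkj}, so that a null vector vanishes everywhere.

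No other proof of the theorem is known to the present author, and the closest later work concerns one complex variable. Russo and Rosenfeld \cite[Proposition 4]{hardy} obtain the adjoint formula over the Hardy space directly from the Riesz theorem. Pokhriyal and Rosenfeld \cite[Section 3.2]{poles} use the same device, and it is adopted below. They also show, through Mergelyan's theorem, that a single injective trajectory determines an analytic symbol, and they describe the information lost over whole periods of a periodic orbit \cite[Theorem 4.2, Proposition 4.5]{poles}.

This manuscript makes two contributions.
\begin{itemize}
\item The theorem of \cite{rrkj} is proved by showing that a null vector of the form has zero Liouville operator (Theorem \ref{thm:main}). The range of that operator lies in the RKHS by definition, so it consists of analytic functions, and no regularity theorem for symbols is required.
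\item The hypothesis on $\nabla_1\nabla_2K$ is shown to fail whenever $n\ge2$. The short proof does not exploit this. It remains valid under a weaker hypothesis, met by the Gaussian and exponential dot product kernels for every $n$, if the trajectories that are not loops cover an open set (Theorem \ref{thm:general}). Some condition on loops is then necessary.
\end{itemize}

Section \ref{sec:problem} fixes the setting, and Sections \ref{sec:prelim} and \ref{sec:main} contain the complete proof of the original theorem. Section \ref{sec:several} gives the extension, and Section \ref{sec:discussion} compares the argument with that of \cite{rrkj}.

\section{Problem formulation}\label{sec:problem}

Throughout, $H$ is a RKHS of real analytic functions on $\mathbb{R}^n$ with kernel $K$, and $T>0$. As in \cite[Definition 4.1]{rrkj}, a symbol is a locally Lipschitz map $p:\mathbb{R}^n\to\mathbb{R}^n$, and its Liouville operator is
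\[
A_pg:=\nabla g\cdot p,\qquad \mathcal{D}(A_p):=\{g\in H:\nabla g\cdot p\in H\}.
\]
The collection of symbols for which $\mathcal{D}(A_p)$ is dense in $H$ is written $\mathcal{F}$. The occupation kernel of a continuous curve $\gamma:[0,T]\to\mathbb{R}^n$ is the function $\Gamma_\gamma\in H$ satisfying $\langle g,\Gamma_\gamma\rangle_H=\int_0^Tg(\gamma(t))\,dt$ for all $g\in H$.

Fix $f\in\mathcal{F}$ and a compact smooth submanifold $X\subset\mathbb{R}^n$ with Riemannian volume $d\xi$. Suppose that for each $\xi\in X$ the solution $\gamma_\xi$ of $\dot x=f(x)$ with $\gamma_\xi(0)=\xi$ exists on $[0,T]$. The map $(\xi,t)\mapsto\gamma_\xi(t)$ is continuous, so its image, $\Omega$, is compact. The problem is to show that
\begin{equation}\label{eq:form}
\langle p,q\rangle_{\mathcal{F},\Omega}:=\int_X\langle A_q^*\Gamma_{\gamma_\xi},A_p^*\Gamma_{\gamma_\xi}\rangle_H\,d\xi
\end{equation}
is an inner product on $\mathcal{F}$. That is, the form should be symmetric and bilinear, with $\langle p,p\rangle_{\mathcal{F},\Omega}>0$ for every nonzero $p\in\mathcal{F}$.

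\section{Preliminaries}\label{sec:prelim}

\subsection{Adjoints and Occupation Kernels}

For a closed ball $Z$, the restriction map $H\to C^1(Z)$ has a closed graph, since convergence in either space implies pointwise convergence on $Z$. It is therefore bounded. By the Riesz theorem, every continuous vector field $p$ and continuous curve $\gamma$ determine a function $W_\gamma p\in H$, linear in $p$, such that
\begin{equation}\label{eq:W}
\langle g,W_\gamma p\rangle_H=\int_0^T\nabla g(\gamma(t))\cdot p(\gamma(t))\,dt\quad\text{for all } g\in H.
\end{equation}
When $g\in\mathcal{D}(A_p)$, the right hand side is $\langle A_pg,\Gamma_\gamma\rangle_H$. Hence
\begin{equation}\label{eq:adjoint}
A_p^*\Gamma_\gamma=W_\gamma p\quad\text{for all } p\in\mathcal{F}.
\end{equation}

By \eqref{eq:W}, the map $\xi\mapsto W_{\gamma_\xi}p$ is bounded and weakly continuous. The space $H$ is separable, as the functions $K(\cdot,x)$ with $x\in\mathbb{Q}^n$ have dense span. Thus the integrand of \eqref{eq:form} is bounded and, by Parseval's identity, measurable.

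\subsection{Universality}

The kernel $\nabla_1\nabla_2K$ is \emph{universal} if the vector fields $\nabla_1\nabla_2K(\cdot,y)v$, with $y,v\in\mathbb{R}^n$, have dense span in $C(Z,\mathbb{R}^n)$ for every compact $Z$ (cf.\ \cite{caponnetto}). Each of these fields is the gradient of $\nabla_2K(\cdot,y)\cdot v$, which is the member of $H$ representing $g\mapsto\nabla g(y)\cdot v$. Universality therefore implies that every continuous vector field is, on each compact set, a uniform limit of gradients of members of $H$.

\section{The Inner Product on Symbols of Liouville Operators}\label{sec:main}

The following statement is \cite[Theorem 6.1]{rrkj}, without the hypothesis that $H$ itself is universal.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:problem}, suppose that $\nabla_1\nabla_2K$ is universal and that $\Omega$ has nonempty interior. Then \eqref{eq:form} is an inner product on $\mathcal{F}$.
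\end{theorem}

\begin{proof}
By \eqref{eq:adjoint}, the form is symmetric, bilinear, and semidefinite. For any continuous $p$ and $\gamma$,
\begin{equation}\label{eq:detect}
W_\gamma p=0\quad\Longrightarrow\quad p\circ\gamma=0,
\end{equation}
because letting $\nabla g\to p$ in \eqref{eq:W} gives $\int_0^T\|p(\gamma(t))\|_2^2\,dt=0$.

Let $p\in\mathcal{F}$ satisfy $\langle p,p\rangle_{\mathcal{F},\Omega}=0$. Then $W_{\gamma_\xi}p=0$ for almost every $\xi$, and so for every $\xi$ by weak continuity. By \eqref{eq:detect}, $p$ vanishes on $\Omega$. For each $g\in\mathcal{D}(A_p)$, the function $A_pg=\nabla g\cdot p$ then vanishes on $\Omega$. Being a member of $H$, it is real analytic, so it vanishes on $\mathbb{R}^n$. Thus $A_p=0$, and $W_\gamma p=A_p^*\Gamma_\gamma=0$ for \emph{every} curve $\gamma$. Applying \eqref{eq:detect} to the constant curves gives $p=0$.
\end{proof}

\begin{remark}\label{rem:uc}
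The proof applies unchanged to a RKHS of continuously differentiable functions in which no nonzero member vanishes on a nonempty open set.
\end{remark}

\subsection{A note on sums of symbols}\label{sec:span}

In \cite{rrkj}, $\mathcal{F}$ is treated as a vector space: the proof there forms $A_{p-q}^*$ for $p,q\in\mathcal{F}$. Since an intersection of dense domains need not be dense, it is natural to ask also for definiteness on $\vspan\mathcal{F}$, to which \eqref{eq:form} extends through \eqref{eq:adjoint}. For this further statement the analyticity of symbols is useful. The argument below condenses that of \cite[Theorem 4.6]{rrkj}.

\begin{proposition}\label{prop:analytic}
If $\{\nabla g(x):g\in H\}=\mathbb{R}^n$ for every $x$, then every $p\in\mathcal{F}$ is real analytic.
\end{proposition}

\begin{proof}
The bounded surjection $g\mapsto\nabla g(x_0)$ carries $\mathcal{D}(A_p)$ onto a dense subspace of $\mathbb{R}^n$, hence onto $\mathbb{R}^n$. Select $g_1,\ldots,g_n\in\mathcal{D}(A_p)$ whose Jacobian matrix $B$ is invertible at $x_0$. Then $p=B^{-1}(A_pg_1,\ldots,A_pg_n)^T$ near $x_0$.
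\end{proof}

Under the hypotheses of Theorem \ref{thm:main}, a null vector in $\vspan\mathcal{F}$ vanishes on $\Omega$ as before and is analytic, so it is zero.

\section{Inner Products for Systems of Several Variables}\label{sec:several}

If $\dot\gamma=p(\gamma)$, then the integrand of \eqref{eq:W} is the derivative of $g\circ\gamma$. This gives the relation of \cite[Proposition 4.4]{rrkj},
\begin{equation}\label{eq:endpoints}
W_\gamma p=K(\cdot,\gamma(T))-K(\cdot,\gamma(0)).
\end{equation}
A nonconstant trajectory with $\gamma(T)=\gamma(0)$ will be called a \emph{loop}. By \eqref{eq:endpoints}, every loop violates \eqref{eq:detect}. The next proposition reflects the familiar fact that kernels of the form $\nabla_1\nabla_2K$ are curl free (cf.\ \cite{alvarez}).

\begin{proposition}\label{prop:vacuous}
If $n\ge2$, then $\nabla_1\nabla_2K$ is not universal.
\end{proposition}

\begin{proof}
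Universality implies \eqref{eq:detect} for all continuous $p$ and $\gamma$, whereas the field $p(x)=\frac{2\pi}{T}(-x_2,x_1,0,\ldots,0)^T$ has loops.
\end{proof}

The remedy is to require approximation only of those vector fields that are themselves gradients.

\begin{assumption}\label{ass:grad}
For each $\phi\in C^1(\mathbb{R}^n)$ and each compact set $Z$, the field $\nabla\phi$ is a uniform limit on $Z$ of gradients of members of $H$.
\end{assumption}

\begin{example}\label{ex:kernels}
Let $\mu>0$. Set $\rho=1$ for the exponential dot product kernel, $e^{\mu x^Ty}$, and set $\rho(x)=e^{-\|x\|_2^2/\mu}$ for the Gaussian kernel, $\rho(x)e^{2x^Ty/\mu}\rho(y)$. In both cases, the functions $\rho q$ with $q$ a polynomial form a dense subspace of $H$ \cite[Chapter 4]{steinwart}. Polynomials approximate $\phi/\rho$ together with its first derivatives on compact sets, so Assumption \ref{ass:grad} holds for every $n$. This subspace is invariant under $A_f$ for polynomial $f$, so $\mathcal{F}$ contains all polynomial vector fields.

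Now take $n=2$, $f(x)=(-x_2,x_1)^T$, $T=2\pi$, and let $X$ be the circle of radius one about $(2,0)$. Then $\Omega$ is the annulus $1\le\|x\|_2\le3$, and yet $\langle f,f\rangle_{\mathcal{F},\Omega}=0$ by \eqref{eq:endpoints}. Hence any version of Theorem \ref{thm:main} that admits these kernels in the plane must restrict the trajectories.
\end{example}

Under Assumption \ref{ass:grad}, loops are the only trajectories that violate \eqref{eq:detect}. The proof prescribes a gradient along the trajectory, which is an explicit instance of Whitney extension \cite{whitney}. For the general theory of vector measures that annihilate gradients, see \cite{smirnov}. No result from either paper is used.

\begin{lemma}\label{lem:trajectory}
Suppose that Assumption \ref{ass:grad} holds, and let $\gamma:[0,T]\to\mathbb{R}^n$ be a constant curve or a trajectory of $f$ with $\gamma(T)\neq\gamma(0)$. Then \eqref{eq:detect} holds for every continuous $p$.
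\end{lemma}

\begin{proof}
Let $W_\gamma p=0$ and $C:=\gamma([0,T])$. By Assumption \ref{ass:grad} and a cutoff,
\begin{equation}\label{eq:allphi}
\int_0^T\nabla\phi(\gamma(t))\cdot p(\gamma(t))\,dt=0
\end{equation}
for every $\phi$ that is $C^1$ near $C$. If $\gamma$ is constant, take $\phi(x)=p(\gamma(0))\cdot x$.

Otherwise, uniqueness of solutions shows that $\dot\gamma$ never vanishes, and that either $\gamma$ is injective or it extends to a periodic solution of least period $P\le T$. In the injective case, continue $\gamma$ slightly past $0$ and $T$ as a solution. In both cases there is a $C^1$ function $\tau$ near $C$ with $\tau(\gamma(t))=t$ on $[0,T]$, where $\tau$ takes values modulo $P$ in the periodic case. Indeed, $C$ is an embedded arc or circle, so it is locally a graph over a coordinate axis. A $C^1$ function on $C$ thus extends locally as a function of that coordinate, and a partition of unity joins the extensions. It suffices to extend $t$ in the injective case, and to extend $e^{2\pi it/P}$ and take its argument in the periodic case.

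For a smooth $w:\mathbb{R}\to\mathbb{R}^n$, define near $C$
\[
\phi(x):=\int_0^{\tau(x)}w(s)\cdot\dot\gamma(s)\,ds+w(\tau(x))\cdot\big(x-\gamma(\tau(x))\big).
\]
In the periodic case, $\phi$ is well defined provided that $w$ has period $P$ and $\int_0^Pw\cdot\dot\gamma\,dt=0$. Differentiation gives
\[
\nabla\phi=w(\tau)+\big[\dot w(\tau)\cdot(x-\gamma(\tau))\big]\nabla\tau .
\]
Hence $\nabla\phi(\gamma(t))=w(t)$, and \eqref{eq:allphi} reads $\int_0^Tw\cdot p(\gamma)\,dt=0$. In the injective case $w$ is arbitrary, so $p\circ\gamma=0$.

In the periodic case, $\gamma(T)\ne\gamma(0)$ gives $T=kP+r$ with $k\ge1$ an integer and $0<r<P$. Let $m=k+1$ on $(0,r)$ and $m=k$ on $(r,P)$. Among smooth $w$ of period $P$, the functional $\int_0^Pm\,w\cdot p(\gamma)\,dt$ vanishes whenever $\int_0^Pw\cdot\dot\gamma\,dt$ does, so it is a constant multiple of the latter. Therefore $m\,p(\gamma)=c\,\dot\gamma$ on both intervals, for a single constant $c$. The one sided limits at $r$ yield
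\[
(k+1)\,p(\gamma(r))=c\,\dot\gamma(r)=k\,p(\gamma(r)).
\]
Thus $p(\gamma(r))=0$, so that $c=0$ and $p\circ\gamma=0$.
\end{proof}

\begin{theorem}\label{thm:general}
In the setting of Section \ref{sec:problem}, let $\Omega_0$ be the union of the images of those $\gamma_\xi$ that are not loops. If Assumption \ref{ass:grad} holds and $\Omega_0$ has nonempty interior, then \eqref{eq:form} is an inner product on $\mathcal{F}$ and on $\vspan\mathcal{F}$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with $\Omega_0$ in place of $\Omega$, using Lemma \ref{lem:trajectory} for both applications of \eqref{eq:detect}. Assumption \ref{ass:grad} with linear $\phi$ gives the hypothesis of Proposition \ref{prop:analytic}, so the statement for $\vspan\mathcal{F}$ follows as in Section \ref{sec:span}.
\end{proof}

Theorem \ref{thm:general} contains Theorem \ref{thm:main}, since universality of $\nabla_1\nabla_2K$ implies Assumption \ref{ass:grad} and excludes loops. When no solution escapes by time $T$, it yields an exact criterion.

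\begin{corollary}\label{cor:iff}
Suppose that Assumption \ref{ass:grad} holds, $\Omega$ has nonempty interior, $f\not\equiv0$, and the solution of $\dot x=f(x)$ from every point of $\mathbb{R}^n$ exists on $[0,T]$. Then \eqref{eq:form} is an inner product on $\mathcal{F}$ if and only if $\gamma_\xi(T)\neq\xi$ for some $\xi\in X$.
\end{corollary}

\begin{proof}
If there is no such $\xi$, then $f$ is a null vector by \eqref{eq:endpoints}. Otherwise the time $T$ map of the flow is not the identity. This map is real analytic on $\mathbb{R}^n$, by Proposition \ref{prop:analytic} and analytic dependence on initial conditions, so its set of fixed points, $S$, is closed with empty interior. Every loop lies in $S$. Hence $\Omega_0$ contains the nonempty open set $(\operatorname{int}\Omega)\setminus S$, and Theorem \ref{thm:general} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

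The proof of Theorem \ref{thm:main} shares two ideas with \cite{rrkj}: a null vector is approximated by gradients along the data, and the identity theorem carries information off $\Omega$. The difference lies in the object that is continued. In \cite{rrkj} it is the symbol, which must first be shown to be analytic by selecting a frame of gradients from $\mathcal{D}(A_p)$ and applying Cramer's rule. That characterization is described there as essential to the construction. Here the objects continued are the functions $A_pg$, and the symbol is recovered by a second use of \eqref{eq:detect}. This is why the argument also applies to the spaces of Remark \ref{rem:uc}. Analyticity of symbols enters only in the supplementary statements on $\vspan\mathcal{F}$ and in Corollary \ref{cor:iff}.

The remaining savings come from using $A_p^*\Gamma_\gamma$ only through its inner products \eqref{eq:W}, as in \cite{hardy,poles}. This removes the quadrature estimate, the limiting argument for the adjoint, the feature expansion, and the theorem relating universal kernels to universal features. The integral formula of \cite[Theorem 4.5]{rrkj} is recovered by taking $g=K(\cdot,x)$ in \eqref{eq:W}.

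\section{Conclusion}

The inner product theorem of \cite{rrkj} follows from the observation that, over a RKHS of real analytic functions on $\mathbb{R}^n$, a Liouville operator whose symbol vanishes on a nonempty open set is zero. The original universality hypothesis can hold only for $n=1$. Combined with Lemma \ref{lem:trajectory}, the same observation gives an inner product for the Gaussian and exponential dot product kernels in every dimension, whenever the trajectories other than loops cover an open set.

\end{document}
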